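# Asymptotically Optimal Load Balancing on Every Bipartite Graph That Allows It at All Loads

Claude

*Autonomous unpublished manuscript*

## Abstract

Jobs of many types arrive in Poisson streams and must be sent at once to compatible servers, which run at finitely many speeds. Join-the-Fastest-of-the-Shortest-Queues (JFSQ) is known to be asymptotically optimal in mean response time when the compatibility graph is a strong expander. We determine all sequences of graphs and traffic patterns on which *some* policy matches the optimal response time of a fully flexible system at every fixed load below capacity. They are exactly those that satisfy a robust form of Hall's condition. For exponential service times, a single rule is optimal on all of them, while JFSQ is not. The rule joins a shortest queue and ranks idle servers by idle time, truncated at a cap that increases with the server's speed. It uses no arrival rates. Its only parameter is the scale of the caps, which must tend to zero slowly. Buffers may have any fixed finite size, or be infinite if the system can be stabilized.

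The result rests on a bound for arbitrary finite graphs. Suppose that buffers are infinite and that the traffic can be routed with a fixed capacity margin while no server receives more than a fraction $1/d$ of any job type. With suitable caps, the mean response time then exceeds the mean service time of the best such routing by at most $O(d^{-1/2})$, uniformly in the graph. No policy can guarantee a better order. For systems without waiting room, a second policy extends the characterization to general service times. For such systems with equal speeds, we also show that longest-idle routing blocks no more jobs than disjoint pools of size $d$ that have the same load per server as such a routing.

## 1 Introduction

In a cloud platform, a request can be served only by machines that hold the data or the model it needs. These machines often belong to several hardware generations. A dispatcher therefore has two tasks: to find an idle compatible server, and to make good use of the fast ones.

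Weng, Zhou and Srikant [19] modeled this problem by a bipartite graph between job types and servers. They asked whether a simple policy can minimize the mean response time. They proved that JFSQ and its idle-queue variant JFIQ do so asymptotically when the graph is *well connected*. Roughly, this means that every large set of servers is adjacent to almost all of the traffic.

That condition excludes regional clusters, geometric graphs and most other networks in which locality matters. The restriction is not an artifact of the proof. Suppose that one job type can use only fast servers and another can use all servers. Under JFSQ the flexible jobs take fast servers that the other jobs need, and a constant fraction of jobs must wait (Proposition 3). One can avoid this by planning the routing in advance, but that requires the arrival rates and the whole graph. This leads to the following question.

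*On which graphs can the optimal response time be achieved at all, and is there one simple local policy that achieves it on all of them?*

### 1.1 Main Contribution

We answer both parts when optimality is required at every fixed load below capacity.

First, we introduce Join-the-Most-Rested-of-the-Shortest-Queues (JRSQ). The *rest* of a server is its current idle time, truncated at a cap, and faster servers have larger caps. For exponential service times, we bound the performance of JRSQ on every finite graph (Theorem 1). The benchmark is the best static routing that sends at most a fraction $1/d$ of any job type to one server. The policy need not know this routing. At a fixed capacity margin and with suitable caps, the gap is $O(d^{-1/2})$. It does not depend on the size of the graph, its expansion or the regularity of its degrees. This order is best possible for any policy (Proposition 2).

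Second, we show that a robust Hall condition is necessary and sufficient for asymptotic optimality at all loads (Theorem 2). Necessity holds against policies that know every parameter and the whole history. Sufficiency is achieved by JRSQ with slowly vanishing caps. For infinite buffers we assume that the system can be stabilized.

Third, we treat general service times in systems without waiting room. The same Hall condition characterizes optimality, which is now attained by a longest-idle rule with random pauses (Theorem 3). For equal speeds we prove a sharp inequality: under longest-idle routing, disjoint pools are the worst of all architectures that can spread each job type over $d$ servers at a given load (Theorem 4).

The main technical idea is to apply the drift method to a quantity that depends on the future, namely the remaining idle time in a neighborhood. Under JRSQ this quantity is determined by the present state and future arrivals alone. Its drift can therefore be computed, and this replaces the state-space collapse for which [19] needed expansion.

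### 1.2 Related Work

The model and the optimality criterion are those of [19]. Stability of Join-the-Shortest-Queue (JSQ) in this model is studied in [8]. Sufficient conditions of expansion type appear in [14] for JSQ, in [15] for power-of-$d$ policies, and in [18] for a model in which jobs wait before being assigned. Rutten and Mukherjee [16] removed expansion for power-of-$d$ policies on nearly regular graphs with identical servers, where the limiting waiting time is positive. In the other direction, Goldsztajn and Ferragut [10] showed that certain average degrees must diverge for JSQ to behave as on the complete graph, and [9] identifies local structures that saturate individual servers. On the complete graph, JFSQ is optimal at the fluid and diffusion scales [5, 6]. To our knowledge, no earlier work gives a necessary and sufficient condition for optimal response time.

Zhao and Mukherjee [21] allow service rates that depend on both the job type and the server, which we do not. They obtain vanishing queueing for sequences of systems described by a fixed limiting kernel. Their policies are built from a routing matrix computed from the arrival rates. For a fixed number of large pools, policies that need no arrival rates are known [2, 17]. A mean-field optimal policy for a related reward problem is given in [11]. Our bounds need neither pools nor a limiting object.

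Routing to the longest idle server is classical, and weighted versions have been used for fairness [3]. The product form and insensitivity of the longest-idle loss system are due to Adan and Weiss [1]; see also [12]. We use their theorem in Section 5. Lemma 2 adapts to capped idle times a familiar property of first-come-first-served matching [7]: later items do not affect earlier ones. Reading a local counter as a price is in the spirit of auction algorithms [4]. We also use the rate conservation principle [13] and the fact that Poisson arrivals see time averages (PASTA) [20].

## 2 Model

Let $G=(\mathcal L,\mathcal R,E)$ be a finite bipartite graph without isolated nodes. Elements of $\mathcal L$ are *ports*, and the $N$ elements of $\mathcal R$ are *servers*. Jobs arrive at port $\ell$ in a Poisson process of rate $\lambda_\ell>0$ and can be served only by its neighbors $\mathcal N(\ell)$. Put $\lambda_\Sigma=\sum_\ell\lambda_\ell$.

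There are $M$ server types, with rates $\mu_1>\dots>\mu_M>0$, and $\tau=\mu_1/\mu_M$. We write $\mu(r)$ for the rate of server $r$ and $\mu(\mathcal I)=\sum_{r\in\mathcal I}\mu(r)$. The set of servers of types $1,\dots,m$ is $\mathcal R_m$. All arrival processes and service times are independent. Service times are exponential, except in Sections 3.3 and 5. Each server works in order of arrival and holds at most $b\in\{1,2,\dots,\infty\}$ jobs, counting the one in service. A job sent to a full server is blocked.

A *policy* immediately sends each job to a neighbor of its port, or rejects it. Rejected jobs count as blocked. A policy may use all parameters, the entire past and randomization, but it cannot see future arrivals or service completions. We consider policies that have a stationary regime, and all performance measures refer to that regime.

**The policy JRSQ($\theta$).** Fix $\theta>0$ and give each server of type $m$ the cap
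$$\theta_m=(M+1-m)\,\theta .$$
Let $\theta(r)$ be the cap of server $r$. The *rest* $U_r$ of an idle server is the smaller of $\theta(r)$ and the time since it became idle. A busy server has rest zero. An arriving job goes to the idle neighbor with the largest rest. If no neighbor is idle, it goes to a neighbor with the shortest queue. Remaining ties are broken by a fixed order of the servers.

The policy uses only the ranking of the speeds. On a fixed graph, it prefers the fastest idle server as $\theta\to0$ and the longest idle server as $\theta\to\infty$.

### 2.1 State Representation

Let $Q_r$ be the number of jobs at server $r$, and let $W=\sum_r(Q_r-1)^+$ be the number of waiting jobs. Under JRSQ, $\mathbf X(t)=(Q_r(t),U_r(t))_{r\in\mathcal R}$ is a Markov process, which we take to be right-continuous.

For any policy, let $p_{\mathcal B}$ be the blocking probability and $p_{\mathcal W}\ge p_{\mathcal B}$ the probability that a job does not start service on arrival. Let $\mathbb E[T]$ be the mean response time of admitted jobs. Let $\Lambda_m$ be the throughput of $\mathcal R_m$, so that $\Lambda_M=\lambda_\Sigma(1-p_{\mathcal B})$.

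Balancing up-crossings and down-crossings of $Q_r$ gives, for $k\ge0$,
$$\text{rate of jobs admitted to } r \text{ that find at least } k \text{ jobs there}=\mu(r)\,\mathbb P\{Q_r\ge k+1\}. \tag{1}$$
The mean number of busy servers of type $m$ is $(\Lambda_m-\Lambda_{m-1})/\mu_m$, where $\Lambda_0=0$. Little's law and summation by parts give
$$\Lambda_M\,\mathbb E[T]=\frac{\Lambda_M}{\mu_M}-\sum_{m<M}w_m\Lambda_m+\mathbb E[W],\qquad w_m=\frac1{\mu_{m+1}}-\frac1{\mu_m}. \tag{2}$$
Note that $w_m>0$ and $\sum_{m<M}w_m\le 1/\mu_M$.

**Notation.** We write $\mathbb E[Y;\mathcal E]$ for $\mathbb E[Y\mathbf 1_{\mathcal E}]$. A process written without a time argument is evaluated at time zero in the stationary regime.

## 3 Main Results

### 3.1 Upper Bound of the Mean Response Time

**Definition 1 (Spread flows).** Let $d\ge1$ and $\mathcal S\subseteq\mathcal R$. A *$d$-spread flow into $\mathcal S$* assigns numbers $f_{\ell r}\ge0$ to the edges with $r\in\mathcal S$ so that
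$$\sum_r f_{\ell r}\le\lambda_\ell,\qquad \sum_\ell f_{\ell r}\le\mu(r),\qquad f_{\ell r}\le\frac{\lambda_\ell}{d}.$$
Its value is $|f|=\sum_{\ell,r} f_{\ell r}$, and $\Phi_d(\mathcal S)$ is the largest possible value. The flow is *complete* if $|f|=\lambda_\Sigma$. It has *slack* $\epsilon$ if $\sum_\ell f_{\ell r}\le(1-\epsilon)\mu(r)$ for all $r$. When $\mathcal S$ is not mentioned, it is $\mathcal R$.

Define
$$T_d=\frac1{\mu_M}-\frac1{\lambda_\Sigma}\sum_{m<M}w_m\Phi_d(\mathcal R_m).$$
Routing jobs according to any complete $d$-spread flow gives a mean service time of at least $T_d$. For $d=1$ the third constraint is redundant, and we obtain a lower bound that accounts for the graph.

**Proposition 1.** *Every policy that loses no jobs has $\mathbb E[T]\ge T_1$.*

Indeed, the rates at which the policy uses the edges into $\mathcal R_m$ form a $1$-spread flow. Hence $\Lambda_m\le\Phi_1(\mathcal R_m)$, and (2) applies.

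**Assumption 1 (Stability).** If $b=\infty$, there is a complete $1$-spread flow with some slack $\epsilon_0>0$.

Put $\bar b=b-1$ if $b<\infty$, and $\bar b=1/\epsilon_0$ if $b=\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds. For every $\theta>0$, JRSQ($\theta$) has a unique stationary distribution, and the following hold for every $d\ge1$.*

*(i) For every $m$,*
$$\Lambda_m\ge\Phi_d(\mathcal R_m)-\lambda_\Sigma\Big(M\mu_1\theta+\frac1{d\mu_M\theta}\Big).$$

*(ii) If some $d$-spread flow has slack $\epsilon>0$ and value $(1-\delta)\lambda_\Sigma$, then*
$$p_{\mathcal W}\le\frac\delta\epsilon+\frac{\tau}{\epsilon^2d}+\frac1{e^{\epsilon d\mu_M\theta}-1}.$$

*(iii) $\mathbb E[W]\le\bar b\,\lambda_\Sigma\,p_{\mathcal W}/\mu_M$.*

**Corollary 1.** *Let $b=\infty$, and suppose that there is a complete $d$-spread flow with slack $\epsilon>0$. With $\theta=(M\mu_1\mu_Md)^{-1/2}$, JRSQ($\theta$) satisfies*
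$$\mathbb E[T]\le T_d+\frac1{\mu_M}\left(2\sqrt{\frac{M\tau}{d}}+\frac{3M\tau}{\epsilon^3d}\right).$$

For example, suppose that the servers form pools of size at least $d$, where servers in one pool have the same type and the same neighbors. Averaging a flow within each pool makes it $d$-spread and preserves its value and slack. Hence $T_d=T_1$. At fixed slack, JRSQ is then within $O(d^{-1/2})$ of the best lossless policy, for any number of pools connected in any way.

The next result shows that the order $d^{-1/2}$ cannot be improved. It is proved in Appendix B.

**Proposition 2.** *For every integer $d\ge1$ there are arbitrarily large systems with $b=\infty$, rates $1$ and $1/2$, and a complete $d$-spread flow of slack $1/2$, in which every policy that loses no jobs has $\mathbb E[T]\ge T_d+\frac{3}{8\sqrt d}$.*

### 3.2 Asymptotic Optimality

Consider graphs $G_N$ with $N\to\infty$ servers, of which $\alpha_mN$ have type $m$. The fractions $\alpha_m>0$, the rates $\mu_m$ and the buffer size $b$ are fixed. Each $G_N$ comes with traffic shares $\pi_\ell>0$ that sum to one. Put $c_m=\sum_{k\le m}\alpha_k\mu_k$, so that $\mu(\mathcal R_m)=Nc_m$. *At load $\lambda$*, the arrival rates are $\lambda_\ell=N\lambda\pi_\ell$.

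For $0<\lambda<c_M$, the value of $T_1$ on the complete graph is
$$T^*(\lambda)=\frac1{\mu_M}-\frac1\lambda\sum_{m<M}w_m\min(\lambda,c_m).$$
This is the lower bound of [19], and we use the definition of optimality given there.

**Definition 2 (Optimality).** A sequence of policies is *asymptotically optimal at load $\lambda$* if $\mathbb E[T]\to T^*(\lambda)$ and $p_{\mathcal B}\to0$.

Since $\Lambda_m\le N\min(\lambda,c_m)$, equation (2) shows that this is equivalent to
$$\Lambda_m/N\to\min(\lambda,c_m)\ \text{ for all } m\le M,\qquad \mathbb E[W]/N\to0. \tag{3}$$

**Definition 3 (Robust Hall condition).** The sequence satisfies the *robust Hall condition* if, for every $m\le M$ and every integer $k\ge1$,
$$\eta_N(m,k):=\max_{\mathcal I\subseteq\mathcal R_m}\Bigg[\frac{\mu(\mathcal I)}{\mu(\mathcal R_m)}-\sum_{\ell:\ |\mathcal N(\ell)\cap\mathcal I|\ge k}\pi_\ell\Bigg]\longrightarrow0 .$$

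In words, if a set holds a share $x$ of the capacity of $\mathcal R_m$, then at least a share $x-o(1)$ of the traffic has many neighbors in it.

**Theorem 2.** *If $b=\infty$, assume that at each load $\lambda<c_M$ a complete $1$-spread flow exists for all large $N$. The following are equivalent.*

*(a) For every $\lambda\in(0,c_M)$, some sequence of policies is asymptotically optimal at load $\lambda$.*

*(b) The robust Hall condition holds.*

*(c) For every sequence $\theta_N$ that tends to zero sufficiently slowly, JRSQ($\theta_N$) is asymptotically optimal at all loads $\lambda\in(0,c_M)$.*

*When they hold, JRSQ($\theta$) with any fixed $\theta>0$ satisfies, at each such load,*
$$p_{\mathcal W}\to0\qquad\text{and}\qquad\limsup_{N\to\infty}\mathbb E[T]\le T^*(\lambda)+M\tau\theta .$$

The assumption for $b=\infty$ is necessary for any lossless policy to be stable at all loads. How slowly $\theta_N$ must decrease depends on the graphs. The last statement shows that a prescribed accuracy can be reached with no knowledge of them.

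**Remark 1.** If the well-connectedness condition of [19] holds at every load with vanishing error, then every set of $\Omega(N)$ servers is adjacent to a share $1-o(1)$ of the traffic. Splitting such a set into $k$ parts gives the robust Hall condition. The latter is much weaker. By Lemma 6 below, it holds whenever traffic is uniform and the graph between the ports and each server type is biregular with diverging port degree. This includes rings, tori and disjoint clusters.

The standard policies cannot replace JRSQ in Theorem 2. The following is proved in Appendix C.

**Proposition 3.** *Fix any $b$. There is a sequence satisfying the hypothesis and condition (b) of Theorem 2 on which JFSQ and JFIQ are not asymptotically optimal at any load in $(c_M/2,c_M)$. There is another, with identical servers, on which the same is true of JSQ with uniform tie-breaking.*

### 3.3 General Service Times

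Now let $b=1$, and let server $r$ have an arbitrary service time distribution on $(0,\infty)$ with mean $1/\mu(r)$. Equations (2) and (3) remain valid, with $W=0$.

For $\kappa\ge1$, define *longest-idle routing with pauses*, LIP($\kappa$), as follows. An available server of type $m$ starts a pause at rate $\nu_m=\mu_1\kappa^{2m}$. The length of the pause is an independent sample from its own service time distribution. A server is *available* when it is neither serving nor pausing. Each job goes to the neighbor that has been continuously available the longest, and is rejected if there is none. Unlike JRSQ, this policy requires each server to know its own service time distribution.

**Theorem 3.** *Let $b=1$, with general service times. On every graph, and for all $d\ge1$ and $m\le M$, LIP($\kappa$) satisfies*
$$\Lambda_m\ge\Phi_d(\mathcal R_m)-\lambda_\Sigma\Big(\frac4\kappa+\frac{\tau\kappa^{2M+1}}{d}\Big)-N\mu_1e^{-\kappa}. \tag{4}$$
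*Statements (a) and (b) of Theorem 2 remain equivalent. When they hold, LIP($\kappa_N$) is asymptotically optimal at all loads in $(0,c_M)$ if $\kappa_N\to\infty$ sufficiently slowly.*

With equal speeds no pauses are needed, and there is a sharp bound.

**Theorem 4.** *Let $b=1$, let all service times have mean one, and route each job to its longest idle neighbor. Let $d\ge1$ be an integer and $\rho>0$. Suppose that there are numbers $f_{\ell r}\in[0,\lambda_\ell/d]$ on the edges with $\sum_rf_{\ell r}=\lambda_\ell$ for all $\ell$ and $\sum_\ell f_{\ell r}\le\rho$ for all $r$. Then*
$$p_{\mathcal B}\le\frac{(\rho d)^d/d!}{\sum_{j=0}^d(\rho d)^j/j!}.$$

The right side is Erlang's loss formula, so equality holds for disjoint pools of $d$ servers, each with arrival rate $\rho d$.

## 4 Proof of the Upper Bound and Optimality Results

### 4.1 Proof Sketch

A small rest acts as a high price, because a server in heavy demand is taken soon after it becomes idle. Consider a port with a fully rested slow neighbor. It takes a fast server only after that server has been idle for longer than the slow cap. Until then, the fast server is left to ports with worse alternatives. This reservation wastes $O(\theta)$ time per job. It is effective if a port sees many neighbors become idle within time $\theta$, that is, if $d\theta$ is large. These are the two error terms in Theorem 1(i).

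To make this precise, we let a job pay $\Psi(u)$ for a server of rest $u$, where $\Psi$ is nonincreasing. The total paid by the ports equals the total earned by the servers. We show that a port pays, on average, little more than its neighbors earn per unit of capacity. The errors in this comparison, summed over *all* neighbors of the port, are bounded by the slope of $\Psi$. Averaging with a $d$-spread flow therefore gains a factor $1/d$. Different choices of $\Psi$ give parts (i) and (ii).

### 4.2 Forward Rests

The existence of the stationary regime is proved in Appendix A. We construct it from $\mathbf X(0)$, the arrival processes, and an independent Poisson clock of rate $\mu(r)$ at each server $r$. A tick of this clock completes a job if one is present.

If $r$ is idle at time $s$, define its *forward rest* $F_r(s)$ as the smaller of $\theta(r)$ and the time until it next receives a job. If $r$ is busy, put $F_r(s)=0$. For a port $\ell$, let
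$$\hat U_\ell=\max_{r\in\mathcal N(\ell)}U_r,\qquad \hat F_\ell=\max_{r\in\mathcal N(\ell)}F_r .$$

**Lemma 1.** *In the stationary regime, $\hat U_\ell$ and $\hat F_\ell$ have the same distribution.*

*Proof.* Fix $a>0$. Up to a null set, both $\{\hat F_\ell(0)>a\}$ and $\{\hat U_\ell(a)>a\}$ are the event that some neighbor of $\ell$ with cap greater than $a$ is idle throughout $[0,a]$. Stationarity gives the claim. ∎

**Lemma 2.** *There are measurable functions $\varphi_r$ such that, almost surely, $F_r(s)=\varphi_r(\mathbf X(s),\omega_s)$ for all $s\ge0$. Here $\omega_s$ is the stream of arrivals after time $s$, with time measured from $s$.*

*Proof.* Fix $s$. Call a server *old* at time $s+u$ if it has been idle since time $s$ and its cap exceeds $u$. Then $F_r(s)$ is the length of time for which $r$ stays old.

Consider a job that arrives at time $s+u$, with $u>0$. An old server $r$ has rest $\min(U_r(s)+u,\theta(r))\ge u$, with equality only if it became idle exactly at time $s$. Any other idle server either became idle after $s$ or has cap at most $u$. Its rest is at most $u$, with equality only if its cap equals $u$. Almost surely, no arrival follows a tick by exactly one of the $M$ caps. Hence, for all $s$ at once, old servers have strictly larger rest than all other servers.

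The job therefore takes its old neighbor with the largest value of $\min(U_r(s)+u,\theta(r))$, with ties broken by the fixed order. If it has no old neighbor, the set of old servers is unchanged. The only other change in this set is that a server leaves when $u$ reaches its cap. This recursion involves only $\mathbf X(s)$ and $\omega_s$, and it defines $\varphi_r$. ∎

When $Q_r(s-)=1$, let $V_r(s)$ be the forward rest that $r$ would have if its clock ticked at time $s$. That is, $V_r(s)=\varphi_r(\mathbf x,\omega_s)$, where $\mathbf x$ is $\mathbf X(s-)$ with the job at $r$ removed. Otherwise put $V_r(s)=0$.

Let $\mathcal G_s$ be generated by $\mathbf X(0)$, the *entire* arrival processes, the ticks up to time $s$, and the null sets. The clocks are Poisson processes for this filtration. By Lemma 2, each $F_r$ is adapted and each $V_r$ is predictable. Thus, for a bounded function $Y(s)$ of $Q_r(s-)$, $\hat F_\ell(s-)$ and $V_r(s)$, the compensation formula and stationarity give
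$$\mathbb E\sum_{\text{ticks } s\le t\text{ of } r}Y(s)=t\,\mu(r)\,\mathbb E[Y]. \tag{5}$$

### 4.3 The Main Inequality

Let $\psi$ be a bounded, piecewise continuous probability density on $[0,\infty)$, and let $\Psi(a)=\int_a^\infty\psi$. Then $\Psi$ is nonincreasing and $\Psi(0)=1$. For an edge $(\ell,r)$, put
$$J_{\ell r}=\big(\Psi(\hat F_\ell)-\Psi(V_r)\big)^+\,\mathbf 1\{Q_r=1\}.$$

**Lemma 3.** *For every port $\ell$,*
$$\sum_{r\in\mathcal N(\ell)}\mu(r)\,\mathbb E[J_{\ell r}]\le\mathbb E[\psi(\hat F_\ell);\hat F_\ell>0].$$

*Proof.* Each $F_r$ is piecewise linear with slope $0$ or $-1$. It reaches zero continuously when an idle period ends, and it jumps only when an idle period begins. Hence $\hat F_\ell$ has slope $0$ or $-1$ between jumps, and slope $0$ while it is zero. So $\Psi(\hat F_\ell)$ increases at rate at most $\psi(\hat F_\ell)\mathbf 1\{\hat F_\ell>0\}$.

When a neighbor $r$ with one job has a tick, $\hat F_\ell$ jumps to $\max(\hat F_\ell,V_r)$. Then $\Psi(\hat F_\ell)$ falls by $J_{\ell r}$, evaluated just before the tick. There are no other jumps. The expected change of $\Psi(\hat F_\ell)$ over $[0,1]$ is zero, and (5) gives the claim. ∎

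Give each admitted job the weight $\Psi(u)$, where $u$ is the rest of its server just before the job arrives. Let $\Gamma_r$ be the mean total weight admitted to $r$ per unit time. A job admitted from port $\ell$ has weight $\Psi(\hat U_\ell)$, and a blocked job sees $\hat U_\ell=0$. By PASTA,
$$Z:=\sum_\ell\lambda_\ell\,\mathbb E[\Psi(\hat U_\ell)]=\lambda_\Sigma\,p_{\mathcal B}+\sum_{r\in\mathcal R}\Gamma_r. \tag{6}$$

**Lemma 4.** *For every server $r$,*
$$\Gamma_r=\mu(r)\,\mathbb E[\Psi(V_r);Q_r=1]+\mu(r)\,\mathbb P\{Q_r\ge2\}.$$
*If $\Psi(\theta(r))=0$, then also $\mathbb E[\Psi(F_r);Q_r=0]\le\mu(r)\int_0^\infty\Psi$.*

*Proof.* An idle period of length $y$ begins with a tick at which $V_r=\min(y,\theta(r))$. It ends with a job that sees the same value as the rest. So, on any time interval, the total weight of jobs that end idle periods differs by at most one from the sum of $\Psi(V_r)$ over the ticks that begin them. By (5), this gives the first term. Jobs that find $r$ busy have weight one, and (1) gives the second term.

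If $\Psi(\theta(r))=0$, the integral of $\Psi(F_r)$ over an idle period of length $y$ is $\int_0^y\Psi(\min(u,\theta(r)))\,du\le\int_0^\infty\Psi$. Idle periods begin at rate at most $\mu(r)$, which proves the second claim. ∎

**Lemma 5.** *Let $f$ be a $d$-spread flow into $\mathcal S$ with slack $\epsilon\ge0$. If $\Psi(\theta(r))=0$ for all $r\in\mathcal S$, then*
$$Z\le\lambda_\Sigma-|f|+(1-\epsilon)\sum_{r\in\mathcal S}\Gamma_r+\lambda_\Sigma\,\mu_1\int_0^\infty\Psi+\frac1{d\mu_M}\sum_\ell\lambda_\ell\,\mathbb E[\psi(\hat U_\ell);\hat U_\ell>0]. \tag{7}$$

*Proof.* Let $(\ell,r)$ be an edge with $r\in\mathcal S$. Since $\hat F_\ell\ge F_r$ and $\Psi\le1$,
$$\Psi(\hat F_\ell)\le\Psi(F_r)\mathbf 1\{Q_r=0\}+\Psi(V_r)\mathbf 1\{Q_r=1\}+\mathbf 1\{Q_r\ge2\}+J_{\ell r}.$$
Taking expectations and using Lemmas 1 and 4,
$$\mathbb E[\Psi(\hat U_\ell)]\le\mu_1\int_0^\infty\Psi+\frac{\Gamma_r}{\mu(r)}+\mathbb E[J_{\ell r}].$$
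Multiply by $f_{\ell r}$ and sum over the edges. The left side becomes at least $Z-(\lambda_\Sigma-|f|)$, because $\Psi\le1$. For the first term on the right, use $|f|\le\lambda_\Sigma$. For the second, use $\sum_\ell f_{\ell r}\le(1-\epsilon)\mu(r)$. For the third, use $f_{\ell r}\le\lambda_\ell\,\mu(r)/(d\mu_M)$, followed by Lemmas 3 and 1. ∎

### 4.4 Proof of Theorem 1 and Corollary 1

**Part (i).** Let $f$ be a maximum $d$-spread flow into $\mathcal R_m$, and let $\psi$ be the uniform density on $[\theta_m-\theta,\theta_m]$. Then $\Psi(\theta(r))=0$ for $r\in\mathcal R_m$.

A server outside $\mathcal R_m$ has rest at most $\theta_m-\theta$, so all its jobs have weight one. Thus (6) reads
$$Z=\lambda_\Sigma-\Lambda_m+\sum_{r\in\mathcal R_m}\Gamma_r .$$
Insert this in (7) with $\epsilon=0$. The sums of $\Gamma_r$ cancel. The bounds $\int\Psi\le M\theta$ and $\psi\le1/\theta$ then give (i).

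**Part (ii).** Put $\gamma=\epsilon d\mu_M$ and $\zeta=1/(e^{\gamma\theta}-1)$. For $0\le a\le\theta$, let
$$\psi(a)=\frac{\gamma e^{-\gamma a}}{1-e^{-\gamma\theta}},\qquad\text{so that}\qquad\Psi(a)=\frac{e^{-\gamma a}-e^{-\gamma\theta}}{1-e^{-\gamma\theta}},$$
and let both vanish for $a>\theta$. Then $\Psi$ vanishes at every cap, $\int\Psi\le1/\gamma$, and $\psi\le\gamma(\Psi+\zeta)$.

At a fixed time, every idle server has positive rest almost surely. Hence $\lambda_\Sigma p_{\mathcal W}=\sum_\ell\lambda_\ell\,\mathbb P\{\hat U_\ell=0\}$. The last term of (7) is therefore at most $\epsilon(Z-\lambda_\Sigma p_{\mathcal W})+\epsilon\zeta\lambda_\Sigma$. Also $\sum_r\Gamma_r\le Z$ by (6). Applying (7) with $\mathcal S=\mathcal R$,
$$Z\le\delta\lambda_\Sigma+(1-\epsilon)Z+\frac{\lambda_\Sigma\mu_1}{\gamma}+\epsilon(Z-\lambda_\Sigma p_{\mathcal W})+\epsilon\zeta\lambda_\Sigma .$$
The terms in $Z$ cancel, and dividing by $\epsilon\lambda_\Sigma$ gives (ii).

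**Part (iii).** This is a standard tail argument; compare [16, Section 4.1]. Let $z_k=\sum_r\mu(r)\,\mathbb P\{Q_r\ge k\}$, so that $\mathbb E[W]\le\mu_M^{-1}\sum_{k=2}^bz_k$. By (1), $z_2\le\lambda_\Sigma p_{\mathcal W}$. Since $z_k$ is nonincreasing, this settles the case $b<\infty$.

For $b=\infty$, let $f$ be the flow in Assumption 1. Jobs join shortest queues, so (1) and PASTA give
$$z_{k+1}=\sum_\ell\lambda_\ell\,\mathbb P\Big\{\min_{r\in\mathcal N(\ell)}Q_r\ge k\Big\}\le\sum_{\ell,r}f_{\ell r}\,\mathbb P\{Q_r\ge k\}\le(1-\epsilon_0)z_k .$$
Summing the geometric series proves (iii). ∎

**Corollary 1.** For the stated $\theta$, the expression in parentheses in (i) equals $2\sqrt{M\tau/d}$. Apply (ii) with $\delta=0$ and $e^x-1\ge x^2/2$. This gives
$$p_{\mathcal W}\le\frac{(1+2M)\tau}{\epsilon^2d}\le\frac{3M\tau}{\epsilon^2d}.$$
Now use (iii) with $\epsilon_0=\epsilon$, and substitute in (2) with $\Lambda_M=\lambda_\Sigma$. ∎

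### 4.5 Proof of Theorem 2

Let $\delta_N(m,d)=1-\Phi_d(\mathcal R_m)/\mu(\mathcal R_m)$, where $\Phi_d$ is computed at load $c_m$. At this load, $\lambda_\Sigma=\mu(\mathcal R_m)$.

**Lemma 6.** *The robust Hall condition holds if and only if $\delta_N(m,d)\to0$ for every $m$ and every integer $d\ge1$.*

*Proof.* By the max-flow min-cut theorem,
$$\Phi_d(\mathcal R_m)=\min_{\mathcal I\subseteq\mathcal R_m}\Big[\mu(\mathcal R_m\setminus\mathcal I)+\sum_\ell\lambda_\ell\min\Big(1,\frac{|\mathcal N(\ell)\cap\mathcal I|}{d}\Big)\Big].$$
Here $\mathcal I$ is the set of servers on the sink side of the cut, and each port is placed on its cheaper side. For every $n\ge0$,
$$\mathbf 1\{n\ge d\}\le\min(1,n/d)\le\mathbf 1\{n\ge k\}+k/d .$$
Hence $0\le\delta_N(m,d)\le\eta_N(m,d)$ and $0\le\eta_N(m,k)\le\delta_N(m,d)+k/d$. The lemma follows. ∎

The next lemma says that a policy can keep $\mathcal R_m$ nearly full without queueing only if a large spread flow exists.

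**Lemma 7.** *Under every policy, on every graph, and for all $d\ge1$,*
$$\Phi_d(\mathcal R_m)\ge\Lambda_m-\mu_1\mathbb E[W]-d\,\big(\mu(\mathcal R_m)-\Lambda_m\big).$$

*Proof.* For $r\in\mathcal R_m$, let $x_r=\mathbb P\{Q_r=0\}$. Let $g_{\ell r}$ be the rate of jobs from port $\ell$ that are sent to $r$ and find it idle. By (1),
$$|g|\ge\Lambda_m-\mu_1\mathbb E[W],\qquad\sum_{r\in\mathcal R_m}\mu(r)\,x_r=\mu(\mathcal R_m)-\Lambda_m .$$
By PASTA, $g_{\ell r}\le\lambda_\ell x_r$. So the restriction of $g$ to the servers with $x_r\le1/d$ is a $d$-spread flow. By the second identity, the remaining servers have total capacity at most $d(\mu(\mathcal R_m)-\Lambda_m)$. This bounds the value lost by the restriction. ∎

**(a) implies (b).** Fix $m$, $d$ and $\lambda<c_m$. Apply Lemma 7 to policies that are asymptotically optimal at load $\lambda$, and use (3). Since $\Phi_d$ is nondecreasing in the load,
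$$\limsup_{N\to\infty}\delta_N(m,d)\le(d+1)(1-\lambda/c_m).$$
Let $\lambda\uparrow c_m$ and apply Lemma 6.

**(b) implies (c).** By Lemma 6 and a diagonal argument, there are integers $d_N\to\infty$ with $\max_m\delta_N(m,d_N)\to0$. They do not depend on the load.

Fix $\lambda<c_M$. Take a maximum $d_N$-spread flow into $\mathcal R_m$ at load $c_m$, and multiply it by $\min(1,\lambda/c_m)$. The result is a $d_N$-spread flow at load $\lambda$, with value $(1-o(1))N\min(\lambda,c_m)$. For $m=M$ it has slack $1-\lambda/c_M$.

If $b=\infty$, fix $\lambda'\in(\lambda,c_M)$ and multiply a complete flow at load $\lambda'$ by $\lambda/\lambda'$. This verifies Assumption 1 for large $N$, with $\epsilon_0=1-\lambda/\lambda'$. So $\bar b$ is bounded in all cases.

Now let $\theta_N$ be any sequence with $d_N\theta_N\to\infty$. Theorem 1 gives $p_{\mathcal W}\to0$, $\mathbb E[W]/N\to0$, and
$$\Lambda_m/N\ge\min(\lambda,c_m)-\lambda M\mu_1\theta_N-o(1).$$
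If also $\theta_N\to0$, then (3) holds, which proves (c). If instead $\theta_N=\theta$ is fixed, then $\Lambda_M/N\to\lambda$ because $p_{\mathcal B}\le p_{\mathcal W}$, and (2) gives the last statement of the theorem.

Finally, (c) clearly implies (a). ∎

## 5 Proof of the General Service Time Results

**Proof sketch.** We write the known product form as a probability measure on vectors of idle times. Integration by parts in one coordinate then takes the place of Lemmas 3 and 4.

### 5.1 An Integral Representation

We use the following theorem of Adan and Weiss [1]; see also [12]. Consider a loss system on a bipartite graph with Poisson arrivals and longest-idle routing. Let server $r$ have an arbitrary service time distribution with mean $1/\mu(r)$. Then the stationary probability that the idle servers are $r_1,\dots,r_k$, listed from the longest idle to the shortest, is proportional to
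$$\prod_{i=1}^k\frac{\mu(r_i)}{\sigma_i}, \tag{8}$$
where $\sigma_i$ is the total arrival rate of the ports adjacent to $\{r_1,\dots,r_i\}$.

Let $\mathbf A\in[0,\infty)^{\mathcal R}$ have distribution proportional to
$$e^{-H(\mathbf a)}\prod_r\big(\mathrm{Dirac}_0(da_r)+\mu(r)\,da_r\big),\qquad H(\mathbf a)=\sum_\ell\lambda_\ell\max_{r\in\mathcal N(\ell)}a_r .$$
Consider the region where $a_{r_1}>\dots>a_{r_k}>0$ and all other coordinates vanish. There $H=\sum_i\sigma_i(a_{r_i}-a_{r_{i+1}})$, with $a_{r_{k+1}}=0$. Integrating over the differences gives (8). So the positive coordinates of $\mathbf A$, in decreasing order, have the law of the list of idle servers.

Let $\hat A_\ell=\max_{r\in\mathcal N(\ell)}A_r$. For an edge $(\ell,r)$, let $\mathcal E_{\ell r}=\{A_r=\hat A_\ell>0\}$. For fixed $\ell$, these events partition $\{\hat A_\ell>0\}$ up to a null set. By PASTA, jobs go from $\ell$ to $r$ at rate $\lambda_\ell\,\mathbb P(\mathcal E_{\ell r})$, and they are blocked at rate $\lambda_\ell\,\mathbb P\{\hat A_\ell=0\}$. Put $D_r=\sum_{\ell}\lambda_\ell\mathbf 1_{\mathcal E_{\ell r}}$, where the sum is over the ports adjacent to $r$.

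**Lemma 8.** *Let $\Psi\ge0$ be nonincreasing and Lipschitz on $[0,\infty)$, with $\psi=-\Psi'$. Let $\phi\ge0$ be measurable and $x>0$. For every edge $(\ell,r)$:*

*(i) $\mu(r)\,\mathbb E[\Psi(\hat A_\ell);A_r=0]\le\mathbb E[\Psi(A_r)D_r]+\mathbb E[\psi(\hat A_\ell);\mathcal E_{\ell r}]$.*

*(ii) $\mathbb E[\phi(\hat A_\ell);\mathcal E_{\ell r}^c]\le\mathbb E[\phi(\hat A_\ell)(1+\mu(r)\hat A_\ell);A_r=0]$.*

*(iii) $\mathbb P\{0<A_r\le x\}\le\mu(r)\,x$.*

*(iv) If some port of rate $\nu$ is adjacent only to $r$, then $\mathbb E[D_r;A_r>x]\le\mu(r)\,e^{-\nu x}$.*

*Proof.* Condition on all coordinates except $A_r$. Let $h(a)$ be the increase in $H$ when $a_r$ goes from $0$ to $a$. Then $h\ge0$, $h(a)\to\infty$, and $D_r=h'(A_r)$ almost surely on $\{A_r>0\}$. The conditional law of $A_r$ has an atom $z\le1$ at zero and density $z\mu(r)e^{-h(a)}$ on $(0,\infty)$. This gives (iii).

Let $y$ be the largest coordinate among the other neighbors of $\ell$, with $y=0$ if there are none. Then $\hat A_\ell=\max(y,A_r)$, and $\mathcal E_{\ell r}=\{A_r>y\}$ up to a null set. Integration by parts gives
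$$\int_0^\infty\Psi h'e^{-h}+\int_y^\infty\psi e^{-h}=\Psi(0)-\int_0^y\psi e^{-h}\ge\Psi(y).$$
Multiplying by $z\mu(r)$ proves (i).

For (ii), the conditional probability of $\{A_r\le y\}$ is at most $z(1+\mu(r)y)$, and $\hat A_\ell=y$ on this event. For (iv), the conditional expectation equals $z\mu(r)e^{-h(x)}$, and $h(x)\ge\nu x$. ∎

### 5.2 Proof of Theorem 3

Give each server of type $k$ a private port of rate $\nu_k$, and regard its jobs as pauses. Then LIP($\kappa$) is longest-idle routing on the enlarged graph, to which we apply Section 5.1. Below, $\ell$ ranges over the original ports only.

Fix $m$ and put $x=1/(\mu_1\kappa^{2m+1})$. Let $\psi$ be the uniform density on $[x,2x]$ and $\Psi(a)=\int_a^\infty\psi$. Define
$$\Gamma_r=\sum_\ell\lambda_\ell\,\mathbb E[\Psi(A_r);\mathcal E_{\ell r}],\qquad Z=\sum_\ell\lambda_\ell\,\mathbb E[\Psi(\hat A_\ell)]=\lambda_\Sigma\,p_{\mathcal B}+\sum_r\Gamma_r .$$

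Let $r\in\mathcal R_m$. By Lemma 8(iii), $\mathbb E[\Psi(A_r);A_r>0]\le2\mu(r)x$. The private port of $r$ has rate at most $\nu_m$, so $\mathbb E[\Psi(A_r)D_r]\le\Gamma_r+2\nu_m\mu(r)x$. For an edge $(\ell,r)$, split according to whether $A_r>0$ and apply Lemma 8(i):
$$\mathbb E[\Psi(\hat A_\ell)]\le2(\mu_1+\nu_m)x+\frac{\Gamma_r}{\mu(r)}+\frac{\mathbb P(\mathcal E_{\ell r})}{\mu_Mx}.$$
The first term is at most $4/\kappa$. Sum against a maximum $d$-spread flow into $\mathcal R_m$, as in Lemma 5, and use $\sum_r\mathbb P(\mathcal E_{\ell r})\le1$. This gives
$$Z\le\lambda_\Sigma-\Phi_d(\mathcal R_m)+\sum_{r\in\mathcal R_m}\Gamma_r+\lambda_\Sigma\Big(\frac4\kappa+\frac{\tau\kappa^{2M+1}}{d}\Big).$$

Now let $r\notin\mathcal R_m$. Its throughput of real jobs exceeds $\Gamma_r$ by at most $\mathbb E[D_r;A_r>x]$. By Lemma 8(iv), this is at most $\mu_1e^{-\nu_{m+1}x}=\mu_1e^{-\kappa}$. Hence
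$$Z\ge\lambda_\Sigma-\Lambda_m+\sum_{r\in\mathcal R_m}\Gamma_r-N\mu_1e^{-\kappa}.$$
The two bounds on $Z$ give (4).

For $b=1$, the proof of Lemma 7 uses only PASTA and the fact that server $r$ has throughput $\mu(r)(1-x_r)$. The latter holds for general service times by Little's law. So (a) implies (b) as before.

Conversely, assume (b), and take $d_N$ and the flows from Section 4.5. If $\kappa_N\to\infty$ and $\kappa_N^{2M+1}=o(d_N)$, then (4) implies (3) at every load. ∎

### 5.3 Proof of Theorem 4

Let $g(a)=(1+a)^{d-1}e^{-\rho da}$, and define
$$\Psi(a)=\frac{1}{g(a)}\int_a^\infty g=\int_0^\infty\Big(1+\frac u{1+a}\Big)^{d-1}e^{-\rho du}\,du,\qquad\phi(a)=\frac{\Psi(a)}{1+a}.$$
The second expression shows that $\Psi$ is bounded and nonincreasing. Differentiating the first gives $\psi=1+(d-1)\phi-\rho d\,\Psi$. So $\Psi$ is Lipschitz, and
$$\rho\Psi+\frac{\phi+\psi}{d}=\phi+\frac1d. \tag{9}$$

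Lemma 8(ii), followed by Lemma 8(i), gives for every edge
$$\mathbb E[\phi(\hat A_\ell)]\le\mathbb E[\Psi(A_r)D_r]+\mathbb E[(\phi+\psi)(\hat A_\ell);\mathcal E_{\ell r}]. \tag{10}$$
Let $Y=\hat A_\ell$ for a port $\ell$ chosen independently with probability $\lambda_\ell/\lambda_\Sigma$. Then
$$\mathbb P\{Y=0\}=p_{\mathcal B},\qquad\sum_r\mathbb E[\Psi(A_r)D_r]=\lambda_\Sigma\,\mathbb E[\Psi(Y);Y>0].$$
Multiply (10) by $f_{\ell r}/\lambda_\Sigma$ and sum over the edges. The three conditions on $f$ give
$$\Psi(0)\,p_{\mathcal B}+\mathbb E[\phi(Y);Y>0]\le\mathbb E\Big[\rho\Psi(Y)+\frac{(\phi+\psi)(Y)}{d};\,Y>0\Big].$$
By (9), this says that $\Psi(0)\,p_{\mathcal B}\le(1-p_{\mathcal B})/d$. Hence $p_{\mathcal B}\le1/(1+d\Psi(0))$. Expanding $(1+u)^{d-1}$ in the integral for $\Psi(0)$,
$$1+d\Psi(0)=\sum_{i=0}^d\frac{d!}{(d-i)!\,(\rho d)^i},$$
which is the reciprocal of Erlang's formula. ∎

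## 6 Conclusion

A sequence of bipartite systems can match the optimal response time of a fully flexible system at all fixed loads exactly when it satisfies the robust Hall condition, provided that it can be stabilized if buffers are infinite. With exponential service times, JRSQ achieves this on every such sequence, and its worst-case gap on finite graphs has the best possible order in $d$.

Several questions remain open. Theorem 1 applies at a single load, but our converse uses loads close to each $c_m$, so we do not characterize optimality at one given load. When the slack $\epsilon$ vanishes, our bounds need $\epsilon^2d\to\infty$ for fixed finite buffers and $\epsilon^3d\to\infty$ for infinite buffers. They therefore do not cover the whole heavy-traffic range that [19] obtains on well-connected graphs. Finally, we have not analyzed JRSQ itself under general service times, or service rates that depend on the job type.

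## Appendix A: Existence of the Stationary Regime

Let $\mathbf x_0$ be the state in which every server is idle and fully rested. The process $\mathbf X$ regenerates at $\mathbf x_0$ and stays there for an exponential time.

Fix $K$. From any state with at most $K$ jobs, $\mathbf X$ reaches $\mathbf x_0$ within time $1+M\theta$ with probability bounded away from zero. It suffices that no job arrives in this period and that all jobs finish in the first unit of time. For $b<\infty$, this proves that the regeneration cycles have finite mean.

For $b=\infty$, let $f$ be the flow in Assumption 1. Jobs join shortest queues, and
$$\sum_\ell\lambda_\ell\min_{r\in\mathcal N(\ell)}Q_r\le\sum_{\ell,r}f_{\ell r}Q_r\le(1-\epsilon_0)\sum_r\mu(r)Q_r .$$
So the drift of $\sum_rQ_r^2$ is at most $2\mu(\mathcal R)-2\epsilon_0\sum_r\mu(r)Q_r$. This is at most $-1$ outside a set with a bounded number of jobs. Foster's criterion and the preceding paragraph show that $\mathbf x_0$ is reached from every state and that the cycles have finite mean. In both cases there is a unique stationary distribution. ∎

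## Appendix B: Proof of Proposition 2

Take one port of rate $d$, adjacent to $d$ servers of rate $1$ and $2d$ servers of rate $1/2$. Sending $\mu(r)/2$ to each server gives a complete $d$-spread flow with slack $1/2$. Also $\Phi_d(\mathcal R_1)=d$, so $T_d=1$. Larger systems are obtained from disjoint copies, and the argument below applies to each copy.

Fix a policy that loses no jobs. Let $I$ be the number of idle fast servers and $Y$ the number of jobs at fast servers. Put $s=\mathbb E[I]+\mathbb E[W]$, which we may assume is finite. The fast servers have throughput $d-\mathbb E[I]$, so the slow servers have throughput $\mathbb E[I]$. By (2), $\mathbb E[T]=1+s/d$.

Let $j_k$ be the rate at which jobs are sent to slow servers while $Y=k$, so that $\sum_kj_k=\mathbb E[I]$. Balancing the crossings of $Y$ between $k$ and $k+1$ gives
$$d\,\mathbb P\{Y=k\}-j_k\le d\,\mathbb P\{Y=k+1\}.$$
Summing these inequalities from $k$ to infinity shows that $\mathbb P\{Y=k\}\le s/d$ for every $k$.

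Let $\xi$ be independent and uniform on $[-\frac12,\frac12]$. The density of $Y-d+\xi$ is at most $s/d$, so $\mathbb E|Y-d+\xi|\ge d/(4s)$. On the other hand, $|Y-d|\le I+W$, so this expectation is at most $s+\frac14$. Hence $(s+\frac18)^2\ge d/4$, and $s\ge\frac12\sqrt d-\frac18\ge\frac38\sqrt d$. ∎

## Appendix C: Proof of Proposition 3

By (1), the rate of jobs admitted to busy servers is at most $\mu_1\mathbb E[W]$. So (3) implies $p_{\mathcal W}\to0$, and it suffices to show that this fails in any stationary regime. Write $\rho=\lambda/c_M\in(\frac12,1)$.

**JFSQ and JFIQ.** Take $n$ servers of rate $1$, $2n$ servers of rate $1/2$, and two ports with equal shares. Port 1 is adjacent to the fast servers, and port 2 is adjacent to all servers.

At load $c_1$, spread both ports evenly over the fast servers. At load $c_2$, spread port 1 evenly over the fast servers and port 2 evenly over the slow servers. Both flows are complete and $n$-spread. By Lemma 6, the hypothesis and condition (b) of Theorem 2 hold as $n\to\infty$.

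Both JFSQ and JFIQ send a job to its fastest idle neighbor when there is one. So, whenever a fast server is idle, every arrival takes a fast server. The total arrival rate is $2\rho n$ and the fast capacity is $n$. Hence some fast server is idle with probability at most $1/(2\rho)$, and $p_{\mathcal W}\ge\frac12\big(1-\frac1{2\rho}\big)>0$.

**JSQ.** Take two groups of $k^3$ clusters each. Every cluster has $k$ servers of rate $1$ and its own port, and all ports have equal shares. In addition, join every port of the second group to every server of the first group. At load $c_1=1$, routing each port evenly to its own cluster is a complete $k$-spread flow. So the hypothesis and condition (b) hold as $k\to\infty$.

Let $Y$ be the number of idle servers in the first group, and let $q=\mathbb P\{Y\ge k^2\}$. Let $s$ be the fraction of jobs of the first group that find an idle neighbor. At most $Y$ clusters of that group contain an idle server, so $s\le q+1/k$.

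With uniform tie-breaking, a job of the second group goes to the first group with probability at least $\mathbb E[Y/(Y+k)]\ge q-1/k$. The capacity of the first group therefore forces $\rho(s+q-1/k)\le1$. Hence $s\le\frac1{2\rho}+\frac1k$, and $p_{\mathcal W}$ does not tend to zero. ∎
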